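# Speed Limits for Safety-Constrained SVGD: Nearly Tight Rates on a Gaussian Half-Space Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) can handle a moment constraint through a time-varying Lagrange multiplier. Liu, Tong and Liu (2021) proposed a primal-dual rule and a constraint controlled rule for this multiplier, and proved $O(1/T)$ rates under assumptions on the trajectory. We determine what any rule can achieve on a basic instance of their safety constraint. The target is a standard Gaussian on $\mathbb R^d$, the constraint function is the distance to a half-space, the kernel is Gaussian with fixed bandwidth, and the flow is the continuous-time mean-field one.

Over initial laws with KL divergence at most one from the target, the best worst-case rate for the time-averaged optimality residual is $T^{-4/(d+4)}$ up to logarithms, and the primal-dual rule attains it. Over initial densities at most twice the target, reaching violation $e^{-\alpha T}$ by time $T$ forces the worst-case averaged residual to *grow* like $T^{(d+2)/2}$ up to logarithms, and the constraint controlled rule matches this. Finally, for $d=1$ we construct one such initial density from which constraint controlled SVGD fails to converge for every control coefficient.

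## 1 Introduction

Sampling from a density $p_0^*$ under a moment constraint can be posed as

$$\min_q \mathrm{KL}(q\,\|\,p_0^*)\quad\text{s.t.}\quad \mathbb E_q[g]\le 0. \tag{1}$$

Liu, Tong and Liu (2021), cited below as LTL, approach (1) by running SVGD or Langevin dynamics towards the moving target $p^*_{\lambda_t}\propto p_0^*e^{-\lambda_tg}$. They give two rules for $\lambda_t$. For both they bound the time integral of an optimality residual by a constant, which gives an $O(1/T)$ rate. The second rule also makes the constraint violation decay exponentially. The residual bounds rest on hypotheses about the unknown trajectory, namely their condition (16) and Assumption 2.8. We ask what is possible without these hypotheses, and whether another rule could do better.

**Safety Constraints** One motivating example in LTL takes $g$ to be the distance from a prediction to a safe interval. We study the case of a linear predictor, a one-sided interval and a Gaussian target:

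$$p_0^*=\mathcal N(0,I_d),\qquad g(x)=\max(x_1,0),\qquad k(x,y)=e^{-|x-y|^2/w^2}. \tag{2}$$

Here $k$ is the SVGD kernel and $w>0$ is fixed. The solution of (1) is $q^*=2p_0^*\mathbf 1_{\{x_1\le0\}}$.

For Langevin dynamics this instance is benign. Each $p_\lambda^*$ is 1-strongly log-concave and $g$ is 1-Lipschitz, so the transport and log-Sobolev inequalities give LTL's condition (16) with $c_1=1$ in every dimension. For SVGD we find that the best rates deteriorate with $d$.

**Our Contribution** For the mean-field flow on (2):

i) We prove two lower bounds that hold for every multiplier schedule, including schedules chosen with full knowledge of the initial law.

ii) We prove upper bounds showing that each of LTL's rules matches one of these lower bounds up to logarithms.

iii) We show that a large residual can come with a real sampling failure. In one dimension, the constraint controlled flow can push almost all of its mass out of every bounded set.

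**Overview of the Main Results**

Let $D_t$ be the kernel Stein discrepancy between $q_t$ and $p^*_{\lambda_t}$, and let $G_t=\mathbb E_{q_t}[g]$. The table gives worst-case orders. In its second row, $1\le T\le\Lambda^{(d+4)/2}$, and the first time $S$ with $G_S\le e^{-\Lambda}$ must satisfy $S\le T$.

| Initial laws | Quantity | Lower bound, every schedule | Upper bound |
|---|---|---|---|
| KL at most 1 | $\frac1T\int_0^T(D_t^2+G_t^2)\,dt$ | $T^{-4/(d+4)}/\log^2T$ | $T^{-4/(d+4)}$, primal-dual |
| $q_0\le2p_0^*$ | $\int_0^SD_t^2\,dt$ | $\Lambda^{(d+6)/2}/(T\log^{d+4}\Lambda)$ | $\Lambda^{(d+6)/2}/T$, constraint control |

## 2 Main Results

Section 2.1 defines the flow. Sections 2.2 and 2.3 treat the two rows of the table. All results concern (2), and the proofs are in Appendix B. Constants $c,C>0$ depend only on $d$ and $w$ unless stated otherwise.

### 2.1 Review on SVGD with a Multiplier

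Let $\mathcal H$ be the reproducing kernel Hilbert space of vector fields associated with $k$. Define

$$r_t(x)=\int k(x,y)\Big(-y+\frac{2(x-y)}{w^2}\Big)q_t(dy),\qquad s_t(x)=e_1\int_{y_1>0}k(x,y)\,q_t(dy).$$

A **run** consists of a locally integrable schedule $\lambda_t\ge0$ and a flow

$$\partial_tX_t=\phi_t(X_t),\qquad \phi_t=r_t-\lambda_ts_t,\qquad X_0=\mathrm{id},\qquad q_t=(X_t)_\#q_0,$$

such that $D_t=\|\phi_t\|_{\mathcal H}$ is locally integrable. We always take $\mathrm{KL}(q_0\|p_0^*)<\infty$. The maps $X_t$ are diffeomorphisms, so $q_t$ has a density and the kink of $g$ causes no ambiguity. A change of variables gives the usual identities

$$\frac d{dt}\mathrm{KL}(q_t\|p_0^*)=-\langle r_t,\phi_t\rangle,\qquad \frac d{dt}G_t=\langle s_t,\phi_t\rangle. \tag{3}$$

Since $g\ge0$, the two rules of LTL, with parameters $\eta,\alpha>0$, read

$$\text{primal-dual:}\quad\dot\lambda_t=\eta G_t, \tag{4}$$

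$$\text{constraint control:}\quad\lambda_t=\max\Big(\frac{\alpha G_t+\langle r_t,s_t\rangle}{\|s_t\|^2},0\Big). \tag{5}$$

Up to constant weights, LTL's residuals for these rules are $D_t^2+G_t^2$ and $D_t^2$. Appendix A shows that runs of both rules exist. Our statements apply to every run, so uniqueness is not needed.

### 2.2 Primal-Dual Gradient Method

Without a constraint, (3) gives $\frac1T\int_0^TD_t^2\,dt\le\mathrm{KL}(q_0\|p_0^*)/T$ in every dimension. With the safety constraint, no schedule retains this rate for the full residual.

**Theorem 2.1.** *For all sufficiently large $T$ there is a law $q_0$ with $\mathrm{KL}(q_0\|p_0^*)\le1$ such that every run from $q_0$ on $[0,T]$ satisfies*

$$\frac1T\int_0^TD_t^2\,dt\ge c\,T^{-\frac4{d+4}}\log^2T\qquad\text{or}\qquad\min_{t\le T}G_t^2\ge c\,T^{-\frac4{d+4}}\log^{-2}T.$$

The reason is that an $\mathcal H$-norm charges for the volume being moved, however little mass it contains. A bounded KL divergence allows mass of order $R^{-2}$ to be spread over a cube of side comparable to $R$, at distance $R$ from the safe set. Leaving it there costs $G^2\approx R^{-2}$. Removing it by time $T$ costs $D^2\approx R^{d+2}/T^2$. The primal-dual rule finds the right balance without tuning.

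**Theorem 2.2.** *Fix $\eta>0$ and $\lambda_0\ge0$. If $\mathrm{KL}(q_0\|p_0^*)\le1$, every run of (4) satisfies*

$$\frac1T\int_0^T(D_t^2+G_t^2)\,dt\le C\,T^{-\frac4{d+4}}\qquad\text{for all }T\ge1,$$

*where $C$ also depends on $\eta$ and $\lambda_0$.*

For large $T$, Theorem 2.2 excludes the first alternative of Theorem 2.1. This also settles the exponent for the best iterate, which is the form in which LTL state their rate.

**Corollary 2.3.** *Fix $\eta$ and $\lambda_0$. For all sufficiently large $T$, every run of (4) from the law in Theorem 2.1 has $\min_{t\le T}(D_t^2+G_t^2)\ge c\,T^{-4/(d+4)}\log^{-2}T$.*

### 2.3 Constraint Controlled Gradient Descent

Under (5) we have $\langle s_t,\phi_t\rangle\le-\alpha G_t$, with equality when $\lambda_t>0$. Hence, as in LTL,

$$\dot G_t\le-\alpha G_t,\qquad\frac d{dt}\mathrm{KL}(q_t\|p_0^*)=-D_t^2+\alpha\lambda_tG_t. \tag{6}$$

We now determine the cost of such fast feasibility. Call $q_0$ a **warm start** if $q_0\le2p_0^*$. Both $p_0^*$ and $q^*$ are warm starts, and every warm start has Gaussian or lighter tails.

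**Theorem 2.4.** *For all sufficiently large $\Lambda$ there is a warm start with the following property. If $1\le T\le\Lambda^{(d+4)/2}$ and a run from this start has $G_S\le e^{-\Lambda}$ for some $S\le T$, then*

$$\int_0^SD_t^2\,dt\ge\frac{c\,\Lambda^{(d+6)/2}}{T\log^{d+4}\Lambda}.$$

Put $R\asymp\sqrt\Lambda$. A single cube as above would give only about $R^{d+2}/T$. Our construction forces the flow to empty such a cube about $R^2$ times. Light pieces of mass are stored just behind heavier ones. When a heavy piece leaves, it drags the light ones over prescribed distances and thereby fills a new cube.

**Theorem 2.5.** *Let $\Lambda\ge2$, $1\le T\le\Lambda^{(d+4)/2}$ and $\alpha=\Lambda/T$. From every warm start, a run of (5) first satisfies $G_S\le e^{-\Lambda}$ at a time $S\le T$, and*

$$\int_0^SD_t^2\,dt\le C\,\Lambda^{(d+6)/2}/T.$$

Two special cases describe the optimal worst-case value of $\frac1T\int_0^SD_t^2\,dt$ over warm starts.

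- For violation $e^{-\alpha T}$ with fixed $\alpha$, it is $T^{(d+2)/2}$ up to logarithms and constants depending on $\alpha$.
- For violation $\exp(-T^\beta)$, it tends to zero if $\beta<4/(d+6)$ and to infinity if $\beta>4/(d+6)$. Values $\beta<2/(d+4)$ follow by monotonicity.

## 3 Examples

**Starting from the Target** The initial law in Theorem 2.4 is engineered. A weaker obstruction is already present when $q_0=p_0^*$.

**Proposition 3.1.** *Let $q_0=p_0^*$, let $\Lambda$ be sufficiently large, and let $1\le T\le\Lambda^{(d+4)/2}$. Every run with $G_S\le e^{-\Lambda}$ for some $S\le T$ has*

$$\int_0^SD_t^2\,dt\ge\frac{c\,\Lambda^{(d+1)/2}}{T\log^{d-1}\Lambda}.$$

From this start, exponential feasibility therefore excludes an $O(1/T)$ averaged residual when $d\ge2$. It forces the averaged residual to diverge when $d\ge4$.

**A Run That Loses Its Mass** One might hope that the residual only records harmless motion of remote mass. For (5) this hope is false. Call a run of (5) on $[0,T_*)$, with $T_*\le\infty$, *complete* if $G_t>0$ throughout and $G_t\to0$ as $t\uparrow T_*$. Complete runs exist from every warm start with $G_0>0$.

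**Theorem 3.2.** *Let $d=1$. There is a warm start with $G_0>0$ such that, for every $\alpha>0$ and every complete run of (5), there are times $t_l\to T_*$ with*

$$q_{t_l}([-B,\infty))\to0\qquad\text{for every }B>0.$$

*In particular, $q_t$ does not converge weakly to any probability measure.*

## 4 Related Works, Limitations, Conclusion

**Primal-Dual vs. Constraint-Control** Our results do not contradict LTL's conditional theorems. They show that the hypotheses of those theorems cannot be dropped for SVGD, even with a Gaussian target and a convex constraint. They also show that on (2) a new multiplier rule can gain only logarithmic factors in either regime.

**Related Works** SVGD is due to Liu and Wang (2016). Its dissipation identity and $O(1/T)$ averaged rate appear in Liu (2017) and Korba et al. (2020). Duncan et al. (2019) found obstructions to exponential convergence. Chizat et al. (2026) obtained local rates in stronger norms that depend on smoothness and dimension. These works concern the unconstrained flow, whose averaged squared Stein discrepancy has a dimension-free rate. Chamon et al. (2024) analyze primal-dual Langevin sampling assuming strict feasibility of the inequality constraints, which fails for (2).

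Our use of many well-separated remote points is inspired by the counterexample of Gorham and Mackey (2017) for Stein discrepancies with light-tailed kernels. Tabor and Hermans (2025) observed in experiments that sharing constraint gradients through the kernel slows convergence, and attributed this to infeasible particles pushing feasible ones. Theorem 3.2 is a rigorous and extreme case of that effect. We know of no earlier lower bound for constrained SVGD that covers all multiplier schedules.

**Limits and Future Directions** We treat one instance, in continuous time, with infinitely many particles and a fixed bandwidth. The median bandwidth rule is not covered. The hard laws in Theorems 2.1 and 2.4 depend on $T$ and $\Lambda$. The bounds for arbitrary schedules concern time-integrated residuals, and we claim a best-iterate bound only for (4). Methods that change the velocity field, such as mirrored SVGD (Shi et al., 2022), lie outside our lower bounds and are a natural route to faster rates.

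# A Existence of the Flows

We repeatedly use the elementary bounds

$$\|s_t\|\le1,\qquad\|r_t\|\le C+\mathbb E_{q_t}|x|,\qquad\mathbb E_{q_t}|x|\le\mathbb E_{q_0}|x|+\int_0^tD_v\,dv. \tag{7}$$

Replace the denominator of (5) by $\max(\|s_t\|^2,\delta)$, where $\delta>0$. For this rule, or for (4), build approximate flows by computing $\phi_t$ from the state at time $\max(t-1/N,0)$. By (7) and Gronwall's inequality, on bounded time intervals these fields are bounded in $\mathcal H$, hence in $C^2$, uniformly in $N$.

A subsequence of the flows therefore converges locally uniformly to a bi-Lipschitz flow with bounded displacement. Its laws give no mass to $\{x_1=0\}$. Dominated convergence lets us pass to the limit in $r_t,s_t,G_t$ and $\lambda_t$, which gives a global run.

For a warm start, Lemma B.2 bounds $\|s_t\|$ from below on $[0,T]$ as long as $G_t\ge\varepsilon$, independently of the schedule. For small $\delta$ the modified rule thus agrees with (5) during that time. By (6), $G_t$ reaches $\varepsilon$ in finite time. Continuing with $\varepsilon/2,\varepsilon/4,\dots$ gives a complete run.

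# B Proofs

Write

$$\sigma_t=\lambda_tq_t|_{\{x_1>0\}},\qquad u_t(x)=\int k(x,y)\,\sigma_t(dy),$$

so that $\phi_t=r_t-u_te_1$ with $u_t\ge0$. Directly from the definition of $r_t$,

$$|r_t(x)|+|\nabla r_t(x)|\le C(1+|x|)\int e^{-c|x-y|^2}q_t(dy). \tag{8}$$

If $\mathrm{KL}(q_0\|p_0^*)\le1$, the entropy inequality applied to $|x|^2/4$ gives $\mathbb E_{q_0}|x|^2\le C$.

## B.1 Proofs of the upper bounds

**Lemma B.1.** *There is $C_0$ such that the following holds for $T\ge1$, with $b_T=C_0\sqrt{\log(2+T)}\ge w$. For every run, every $e\in\{e_1,\pm e_2,\dots,\pm e_d\}$ and $0\le v\le t\le T$,*

$$X_t(a)\cdot e\le\max(X_v(a)\cdot e,\ b_T)+1.$$

*Proof.* Suppose $\xi=x\cdot e\ge0$, and put $z=(x-y)\cdot e$. The integrand of $r_t(x)\cdot e$ is $k(x,y)\big(-\xi+(1+2/w^2)z\big)$. It is positive only when $z>\xi/(1+2/w^2)$, and it is then at most $Cze^{-z^2/w^2}$. Therefore

$$\phi_t(x)\cdot e\le r_t(x)\cdot e\le Ce^{-c\xi^2}. \tag{9}$$

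Choose $C_0$ so that the right side is at most $1/T$ whenever $\xi\ge b_T$. $\square$

**Lemma B.2.** *For $\rho\ge w$, let $G_t^\rho$ be the integral of $g$ against $q_t$ over $\{x_1\le\rho,\ |x_j|\le\rho\text{ for }j\ge2\}$. Then*

$$G_t^\rho\le C\rho^{1+d/2}\|s_t\|,\qquad\lambda_tG_t^\rho\le C(1+\rho^{1+d/2}D_t).$$

*If $t\le T$ and $\rho\ge2b_T+2$, then also $G_t-G_t^\rho\le2\int_{|a|>\rho/2}|a|\,q_0(da)$.*

*Proof.* Let $\psi(x)=x_1e^{-|x|^2/\rho^2}e_1$. The Fourier formula for the $\mathcal H$-norm gives

$$\|\psi\|^2=C\rho^{2d+4}\int\xi_1^2\,e^{-(2\rho^2-w^2)|\xi|^2/4}\,d\xi\le C\rho^{d+2}.$$

By the reproducing property,

$$\langle s_t,\psi\rangle\ge e^{-d}G_t^\rho,\qquad\langle r_t,\psi\rangle=\mathbb E_{q_t}[-x\cdot\psi+\nabla\cdot\psi]\le1.$$

The first inequality follows by Cauchy–Schwarz, and the second from $\lambda_ts_t=r_t-\phi_t$.

If $X_t(a)$ lies outside the stated region, Lemma B.1 gives $|a|>\rho/2$ and $g(X_t(a))\le2|a|$. This proves the last claim. $\square$

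*Proof of Theorem 2.2.* Put $Q=\int_0^TG_t^2\,dt$. By (3) and (4), the nonnegative quantity $\mathrm{KL}(q_t\|p_0^*)+\lambda_tG_t$ has derivative $-D_t^2+\eta G_t^2$. Hence

$$\int_0^TD_t^2\,dt\le C+\eta Q, \tag{10}$$

and it suffices to bound $Q$.

For $\rho\ge2b_T+2$, Lemma B.2 and the second moment bound give

$$G_t\le C_1\big(\rho^{-1}+\lambda_t^{-1}+\rho^{1+d/2}D_t/\lambda_t\big).$$

Set $\gamma=2/(d+2)$, and fix $\delta\in(0,1]$ with $C_1\delta\sqrt\eta\le1/4$. When $\lambda_t\ge\bar\lambda:=(2b_T+2)^{1/\gamma}/\delta$, we may take $\rho=(\delta\lambda_t)^\gamma$. This yields

$$G_t\le C\lambda_t^{-\gamma}+C_1\delta D_t.$$

When $\lambda_t<\bar\lambda$, we use $G_t\le Cb_T$, which follows from Lemma B.1. Multiply these bounds by $G_t$ and integrate, using $G_t\,dt=d\lambda_t/\eta$ and (10):

$$Q\le Cb_T\bar\lambda+C\lambda_T^{1-\gamma}+C_1\delta\sqrt{Q(C+\eta Q)}.$$

The last term is at most $Q/2+C$, and $\lambda_T\le\lambda_0+\eta\sqrt{TQ}$. Thus

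$$Q\le Cb_T^{1+1/\gamma}+C(TQ)^{(1-\gamma)/2}.$$

It follows that $Q\le CT^{(1-\gamma)/(1+\gamma)}=CT^{d/(d+4)}$. $\square$

*Proof of Theorem 2.5.* A warm start has $G_0<1$ and $\mathrm{KL}(q_0\|p_0^*)\le\log2$. So (6) gives $S\le\Lambda/\alpha=T$.

Choose $\rho=C\sqrt\Lambda$ large enough that Lemma B.2 gives $G_t-G_t^\rho\le e^{-\Lambda}/2$. For $t<S$ we then have $\lambda_tG_t\le C(1+\rho^{1+d/2}D_t)$. By (6) and Young's inequality,

$$\int_0^SD_t^2\,dt\le C(1+\alpha S+\alpha^2\rho^{d+2}S). \tag{11}$$

The right side is at most $C(\Lambda+\Lambda^{(d+6)/2}/T)$, and the second term dominates because $T\le\Lambda^{(d+4)/2}$. $\square$

## B.2 Tools for the lower bounds

Let $R$ be large, and put

$$L=\log R,\qquad n=\lfloor R/(100L)\rfloor,\qquad\Gamma=\{L,2L,\dots,nL\}^{d-1}.$$

For $d=1$, $\Gamma$ is a single point. A quantity is *negligible* if it is $O(e^{-cL^2})$. Multiplying by a fixed power of $R$ preserves this property.

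A *pellet* of mass $m$ at $z$ is the uniform measure of mass $m$ on the ball of radius $\exp(-R^{3/2})$ about $z$. At time $t$, its *centre* is $Z_t=X_t(z)$, and its *radius* is the largest distance of its points from $Z_t$. Our constructed initial laws consist of pellets of total mass $M$ together with $(1-M)q^*$, which we call the *bulk*.

We consider runs on $[0,S]$ that satisfy

$$\mathrm{KL}(q_0\|p_0^*)\le1,\qquad S\le R^{d+5},\qquad\ell:=\int_0^SD_t\,dt\le R^{d+5}. \tag{H}$$

By Lemma B.1, the bulk then stays in $\{x_1\le L\}$. In Theorems 2.1 and 2.4 and Proposition 3.1, we bound $\ell$ from below and use $\int_0^SD_t^2\,dt\ge\ell^2/T$. Those claims are immediate if $\ell>R^{d+5}$, so we may assume (H).

**Lemma B.3.** *Under (H) there is a function $\nu_t\ge0$ with negligible integral such that the following hold for $|x|\le R^2$.*

*(a) Mass at distance at least $L/2$ from $x$ contributes at most $\nu_t$ in absolute value to each of $r_t(x),\nabla r_t(x),u_t(x),\nabla u_t(x)$.*

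*(b) If $|x-z|\le1/L$, then $|\nabla u_t(x)|\le CLu_t(z)+\nu_t$.*

*(c) If $N\le R^d$ points $z_i$ are pairwise at least $L/2$ apart, then $\sum_i|\phi_t(z_i)\cdot e_1|\le\sqrt{2N}\,D_t$.*

*Proof.* (a) The kernel is positive, and bounded below on each unit cube. Hence the $\sigma_t$-mass of any unit cube is at most $C\|\lambda_ts_t\|$. By (7), this is at most $C(D_t+R^{d+5})$. Summing Gaussian tails over cubes, and using (8), gives the claim with $\nu_t=C(D_t+R^{d+5})e^{-cL^2}$.

(b) For $|y-x|\le L$ we have $|\nabla_xk(x,y)|\le CLk(x,y)\le C'Lk(z,y)$. Part (a) handles the remaining $y$.

(c) For any signs, the squared norm of $\sum_i\pm k(\cdot,z_i)e_1$ is at most $N+N^2e^{-L^2/(4w^2)}\le2N$. Take its inner product with $\phi_t$. $\square$

**Lemma B.4.** *Assume (H). Suppose a pellet starts at distance $O(R)$ from the origin, its centre has first coordinate at least $1$ on $[0,\bar t\,]\subset[0,S]$, and*

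$$\int_0^{\bar t}\sup_{|x-Z_t|\le1}(|r_t|+|\nabla r_t|)\,dt=O(R).$$

*Then its radius is negligible on $[0,\bar t\,]$.*

*Proof.* Lemma B.1 gives $|Z_t|=O(R)$. Integrating the equation for the first coordinate gives $\int_0^{\bar t}u_t(Z_t)\,dt=O(R)$. As long as the radius is at most $1/L$, Lemma B.3(b) and Gronwall's inequality bound it by $\exp(-R^{3/2}+O(LR))$. It therefore never reaches $1/L$, and the bound holds throughout. $\square$

## B.3 Proofs of the lower bounds

*Proof of Theorem 2.1.* Take $R=T^{2/(d+4)}\log T$ and $S=T$. Place a pellet at each point $(R-iL,\gamma)$, where $1\le i\le n$ and $\gamma\in\Gamma$. Give each the mass $m=M/n^d$, where $M=1/(4dR^2)$.

A normalized pellet has KL divergence at most $dR^{3/2}+dR^2/2+C\le dR^2$ from $p_0^*$. By convexity, $\mathrm{KL}(q_0\|p_0^*)\le\log2+1/4<1$. Note also that $mT\le CL^dR^{-d/2}\to0$.

We compare each centre with the solution of $\dot z=-m(z+\lambda_te_1)$:

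$$z(t)=e^{-mt}z(0)-h(t)e_1,\qquad h(t)=m\int_0^te^{-m(t-v)}\lambda_v\,dv.$$

Let $t_1$ be the first time $h=R/3$, or $T$ if there is no such time. On $[0,t_1]$ these comparison points are at least $0.9L$ apart and have first coordinate at least $0.6R$. Also $m\int_0^{t_1}\lambda_t\,dt\le R$.

Suppose that up to some time $t\le t_1$ all radii, and all distances from centres to comparison points, are at most $1$. Each pellet is then far from all other mass. By (8) and Lemmas B.3(a) and B.4, its radius is negligible. Its centre satisfies the comparison equation up to an error at most

$$C\nu_t+Cm(R+\lambda_t)\cdot\text{radius},$$

whose integral is negligible. The assumed bounds thus improve strictly, and by continuity they hold on all of $[0,t_1]$.

If $h$ never reaches $R/3$, then $G_t\ge MR/2\ge c/R$ on $[0,T]$. This is the second alternative. Otherwise all $n^d$ centres move at least $R/4$ in the direction $-e_1$ while remaining separated. Lemma B.3(c) gives $\ell\ge cRn^{d/2}$. Then $\ell^2/T^2\ge cT^{-4/(d+4)}\log^2T$, which is the first alternative. $\square$

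*Proof of Theorem 2.4.* Take $R=\sqrt{\Lambda/(3d)}$.

**Step 1: dragging.** Put $\kappa(y)=e^{-y^2/w^2}$ and

$$F(y)=y-\int_y^\infty\frac{\kappa(v)}{1-\kappa(v)}\,dv,\qquad y>0.$$

Then $F'=1/(1-\kappa)$, and $F$ is an increasing bijection onto $\mathbb R$ with $F(y)\sim-w^2/y$ as $y\to0$. In particular,

$$F^{-1}([-R/100,-L/2])\subset[c/R,1],\qquad F'\le CR^2\ \text{ on }[c/(2R),\infty). \tag{12}$$

To see the role of $F$, let a point mass start at $z$ and travel a distance $h$ to the left under its own constraint force. A massless point at offset $y>0$ to its right obeys $dy/dh=1-\kappa(y)$, so $F(y)=F(y_0)+h$. As $h\to\infty$, its position $z-h+y$ tends to $z+F(y_0)$.

**Step 2: the initial law.** For a finite set $P\subset[z-R/100,z-L/2]$, define

$$\mathrm{pack}(z;P)=\{z\}\cup\{z+F^{-1}(p-z):p\in P\}\subset[z,z+1].$$

We call $z$ the *leader* and the other sites its *passengers*. *Opening* the pack deletes the leader and relocates the passengers to $P$. With all indices ranging over $1\le i\le n$, set

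$$P_0(z)=\{z-iL\}_i,\qquad P_1(z)=\mathrm{pack}(z;P_0(z)),\qquad P_2(z)=\mathrm{pack}\Big(z;\bigcup_iP_1(z-iL)\Big).$$

We call $P_0(z)$ a *row*.

Start from $P=\bigcup_iP_2(R-iL)$ and perform the following ideal process. At each stage, take the leftmost object. Open it if it is a pack, and delete it if it is a row. There are $J=n+2n^2$ stages, of which $n^2$ delete rows. By construction:

- all sites remain in $[0.97R,R]$;
- at each stage, the sites that are neither deleted nor relocated lie at least $L$ to the right of the deleted ones;
- each site is relocated at most twice, and when a pack is about to be opened, all its sites have been relocated equally often.

Let $m_j=\exp(-2dR^2-jL^2)$. For each site $z\in P$ that is deleted at stage $j$, and each $\gamma\in\Gamma$, place a pellet of mass $m_j$ at $(z,\gamma)$. Call it a *stage-$j$ pellet*. Leaders and passengers are matched within the same $\gamma$.

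There are at most $R^{d+2}$ pellets. They lie in $\{x_1>0,\ |x|^2\le dR^2\}$, and each has density at most $C\exp(-2dR^2+dR^{3/2})$. Their total density is therefore below $p_0^*$, so $q_0$ is a warm start. Also $m_J>e^{-\Lambda}$.

**Step 3: reduction to centres.** Call a pellet *live* until its centre first reaches $x_1=R/10$. Near a live centre, $r_t$ and $\nabla r_t$ have negligible time integral, because the bulk is far away and the pellets have total mass at most $e^{-R^2}$.

By Lemma B.4, a live pellet has negligible radius. Its centre moves with velocity $-u_t(Z_t)e_1$, up to an error with negligible integral. In particular, its other coordinates change negligibly. By Lemma B.1, a pellet that is no longer live stays in $\{x_1\le R/5\}$.

**Step 4: every run follows the ideal process.** All statements in this step concern times at most $S$. Put $t_0=0$. During stage $j$, let $h(t)=m_j\int_{t_{j-1}}^t\lambda_v\,dv$, and let $t_j$ be the first time $h=R$. We claim that, for a suitable negligible $\zeta$ independent of $j$, the following hold at time $t_j$:

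- no pellet of stage at most $j$ is live;
- every later pellet is live, and if it has been relocated $p$ times, the first coordinate of its centre is within $j\zeta R^{3p}$ of its ideal position.

These errors are negligible, since $j\le R^2$ and $p\le2$. The claim is trivial for $j=0$. Assume it for $j-1$.

*First half of the stage: $h\le R/2$.* For a passenger of the pack being opened, let $y$ be the first coordinate of its centre minus that of its leader. Suppose that so far:

- each stage-$j$ centre is within $1$ of its position at $t_{j-1}$ shifted by $-he_1$;
- each such offset $y$ is at least three quarters of its value at $t_{j-1}$;
- every other later centre has moved by at most $1$.

All these centres then have $x_1\ge0.4R$, so the bulk and the earlier pellets contribute at most $\nu_t$ to $u_t$ there. All later pellets together contribute at most $\lambda_tR^{d+2}m_{j+1}$, whose integral over the whole stage is at most $R^{d+3}e^{-L^2}$. A stage-$j$ pellet is at distance at least $L/2$ from all these centres except its own and those of its passengers.

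The first coordinates of the three kinds of centres therefore have derivatives

$$-\dot h,\qquad-\kappa(y)\dot h,\qquad0,$$

respectively, up to errors whose absolute integrals are negligible uniformly in $j$. Choose $\zeta$ to dominate these integrals and the other one-stage errors below. Since $1-\kappa\ge0$, each offset decreases by at most $2\zeta$. The three suppositions improve strictly, so they hold until $h=R/2$.

By (12), at that time each passenger satisfies

$$F(y)=F(y(t_{j-1}))+R/2+O(R^2\zeta).$$

In particular $y\ge F(y)\ge R/3$, so $y-F(y)\le e^{-cR^2}$. If the leader had first coordinate $z$ at $t_{j-1}$, the passenger now has first coordinate

$$z+F(y(t_{j-1}))+O(R^2\zeta).$$

By (12) and the induction hypothesis, this is within $CR^2j\zeta R^{3p}$ of its new ideal position, where $p$ counts its earlier relocations.

*Second half of the stage: $R/2\le h\le R$.* By Lemma B.1, the stage-$j$ pellets stay in $\{x_1\le0.6R\}$. The later centres start this half in $\{x_1\ge0.96R\}$, so the same estimates show that they move by at most $\zeta$.

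While a stage-$j$ pellet is live, its own mass gives $u_t(Z_t)\ge0.9\dot h$. If it stayed live, it would travel at least $0.45R-\zeta$ from a first coordinate of at most $R/2+1$, which is impossible. For large $R$ the error bounds above give the claim for $j$.

**Step 5: the cost.** Until the first half of stage $J$ ends, the stage-$J$ pellets lie in $\{x_1\ge R/3\}$, so $G_t>m_J>e^{-\Lambda}$. Hence the first half of every stage is completed before $S$.

In the first half of each of the $n^2$ row stages, $n^d$ separated centres each move at least $R/3$. By Lemma B.3(c),

$$\ell\ge c\,n^2Rn^{d/2}\ge c\,R^{3+d/2}L^{-2-d/2}.$$

Squaring and dividing by $T$ proves the theorem. $\square$

*Proof of Proposition 3.1.* Again take $R=\sqrt{\Lambda/(3d)}$. For each $\gamma\in\Gamma$, the unit ball about $(R,\gamma)$ has $p_0^*$-mass greater than $e^{-\Lambda}$. It therefore contains a point whose trajectory reaches $x_1=R/2$ by time $S$. Follow each of these $n^{d-1}$ trajectories until it first does so.

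By Lemma B.1, $q_t(x_1\ge R/4)\le e^{-cR^2}$. By (8) and Lemma B.3(a), the coordinates $x_2,\dots,x_d$ of these trajectories change negligibly, so the trajectories stay $L/2$ apart. At each time, apply Lemma B.3(c) to those still being followed. This gives $\ell\ge cRn^{(d-1)/2}$, which proves the claim. $\square$

## B.4 Proof of non-convergence

*Proof of Theorem 3.2.* Choose $R_1$ large and put $R_{l+1}=e^{R_l}$. For $R=R_l$, set

$$J=\lfloor R^{1/4}\rfloor,\qquad\omega=R/J,\qquad m=e^{-2R^2}.$$

Block $l$ consists of pellets of mass $m$ at $\omega,2\omega,\dots,J\omega$. The pellets of all blocks are disjoint and have density below $p_0^*$. Together with the bulk they form a warm start.

Fix $\alpha$, on which constants may now depend. Take $l$ large and write $R=R_l$. Block $l$ initially contributes $A=mR(J+1)/2$ to $G$. Let $t_-$ and $t_+$ be the times at which $G=2A$ and $G=A/10$. By (6),

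$$t_+\le CR^2,\qquad t_+-t_-\le C.$$

Theorem 2.5, with $\Lambda=\log(10/A)$ and $T=\Lambda/\alpha$, gives $\int_0^{t_+}D_t^2\,dt\le CR^5$. So (H) holds with $S=t_+$.

The bulk and the earlier blocks stay in $\{x\le2L\}$. The later blocks have total mass, and total contribution to $G$, at most $m^2$. Put $h(t)=m\int_0^t\lambda_v\,dv$.

**Step 1: $h(t_-)\le1$.** By Lemma B.1, the mass beyond $2L$ contributes at most $4A/3$ to $G_t$. On $[0,t_-]$, Lemma B.2 with $\rho=2L$ therefore gives

$$\lambda_tG_t\le C(1+L^{3/2}D_t).$$

As in (11), this implies $\int_0^{t_-}D_t^2\,dt\le CL^3R^2$. By (6), $G_t\ge2Ae^{\alpha(t_--t)}$ on this interval. Hence

$$h(t_-)\le\frac{Cm}A\int_0^{t_-}e^{-\alpha(t_--t)}(1+L^{3/2}D_t)\,dt\le\frac{CL^3}J\le1.$$

**Step 2: the pellets arrive one at a time.** Let $z_i$ be the centre that starts at $i\omega$. As long as $t\le t_+$ and $h\le R/2$, we claim:

(i) $z_i\ge i\omega-h-1$ whenever $i\omega-h\ge\omega/4$;

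(ii) until $z_i$ first reaches $1$, pellet $i$ has negligible radius and $z_i\le i\omega-h+C$.

Suppose (i) holds up to some time. Before $t_-$, Step 1 puts all centres beyond $\omega/2$, so $r_t$ and $\nabla r_t$ near them have negligible integral. After $t_-$, only a bounded time passes. Thus (8) and Lemma B.4 give negligible radii. Each pellet's own mass gives $u_t(z_i)\ge(1-1/R)\dot h$, and $r_t\le C$ on $\{x\ge0\}$ by (9). This proves (ii).

A pellet whose centre has reached $1$ stays in $\{x\le L\}$. So every pellet covered by (i) is at least $L/2$ from all other mass, apart from the later blocks, whose effect is negligible. For these pellets $z_i-(i\omega-h)$ is negligible. This improves (i) strictly, and the claim follows by continuity.

The function $h$ must reach $R/2$ by time $t_+$. Otherwise (i) would give

$$G_{t_+}\ge m\sum_{i>J/2+1}(i\omega-R/2-2)=(1-o(1))A/4>A/10.$$

By (ii), each centre with $i\le J/3$ therefore moves from $2$ to $1$, within $[1,2]$, during an interval $I_i$ ending at its first visit to $1$. On $I_i$ we have

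$$i\omega-\omega/4<h\le i\omega+C.$$

These intervals are thus disjoint and contained in $[t_-,t_+]$.

The flow preserves order. During $I_i$, pellet $i$ and all mass to its left lie in $\{x\le3\}$, while all mass to its right lies beyond $\omega/2$. Hence $-\dot z_i\le\sigma_t((0,3])+\nu_t+C$. Integrating and summing over $i$ gives

$$\int_{t_-}^{t_+}\sigma_t((0,3])\,dt\ge J/3-C. \tag{13}$$

**Step 3: the bulk is pushed away.** Fix $B>0$. By (8), there is $\delta\in(0,1]$, independent of $l$, such that $\delta|r_t(x)|\le1/2$ for $|x|\le B+2$. By (13), some interval $[t',t'']\subset[t_-,t_+]$ of length at most $\delta$ satisfies

$$\int_{t'}^{t''}\sigma_t((0,3])\,dt\ge c\delta J.$$

Suppose a trajectory has $x(t')\le1$ and $x(t'')\ge-B$. Since $\dot x\le r_t(x)$, it stays in $[-B-1,2]$ between these times. On that set $u_t(x)\ge c_B\,\sigma_t((0,3])$, with $c_B>0$. Hence

$$x(t'')\le3/2-c\,c_B\,\delta J<-B$$

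for large $l$, a contradiction. Therefore

$$q_{t''}([-B,\infty))\le q_{t'}((1,\infty))\le G_{t'}\le2A.$$

As $l\to\infty$, we have $A\to0$, and $t''\to T_*$ because $G$ is positive and continuous on $[0,T_*)$. A diagonal choice over $B=1,2,\dots$ completes the proof. $\square$
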